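# Protecting Preferences Rather Than Labels: Optimal Rates for User-level Private RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Reinforcement Learning with Human Feedback (RLHF) aims to protect the preferences of annotators. User-level label differential privacy (DP) protects more: it also hides the random noise in their answers. We determine the cost of protecting only each annotator's reward parameter. With $n$ users, $m$ comparisons per user and dimension $d$, label DP adds $\tilde\Theta(d^{3/2}/(n\varepsilon\sqrt m))$ to the estimation error. For the latent parameter, we show that the optimal cost passes through three regimes as $m$ grows:
$$\frac{d^{3/2}}{n\varepsilon m},\qquad \frac{\sqrt d}{n\varepsilon},\qquad \frac{d^{5/4}}{n\varepsilon\sqrt m}.$$
The transitions occur at $m=d$ and $m=d^{3/2}$. Our algorithms are efficient, and our lower bounds match them up to logarithms. We also find the optimal rate in the local model, where randomized response turns out to be optimal for all $m\le d^{3/2}$. Under pure privacy, no algorithm beats the label DP rate.

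## 1 Introduction

RLHF aligns a language model by fitting a reward to human comparisons of its responses. These comparisons reflect personal traits, such as an annotator's politics or appetite for risk. Since one annotator answers many questions, Zhang et al. (2025) proposed to protect all of her labels together. In the linear Bradley–Terry–Luce (BTL) model, they bound the error of randomized response (RR) by $O(d\sqrt m/(\varepsilon\sqrt n))$. Their algorithm AUP-RLHF improves this to
$$\tilde O\Big(\frac d{\sqrt{nm}}+\frac{d^{3/2}}{n\varepsilon\sqrt m}\Big).\tag{1}$$

In the BTL model, however, a user's preference is a parameter $\theta_i$, and her labels are coin flips biased by it. The attack showing that (1) is optimal works by correlating the output with the noise in those flips, and that noise is not a trait of the user. This leads to our question:

*How much of the cost of user-level privacy remains if we only need to hide what each user prefers?*

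We require the output distribution to be insensitive to any one $\theta_i$, and call this *latent DP*. Our contributions are the following.

1. We show that RR satisfies local latent DP with error $\tilde O(d/(\varepsilon\sqrt{n\min\{m,d\}}))$. For $m\le d$, this improves on its label DP bound by a factor of $m$.
2. We prove lower bounds in the central and local models. The usual fingerprinting attack is unavailable, because the attacker cannot condition on a user's labels. We instead control the Fisher information by extending the likelihood to complex parameters.
3. We give algorithms matching these bounds in every regime of $m$. In particular, for $m\ge\sqrt d$, $\tilde O(\sqrt d/\varepsilon^2)$ users suffice to reach the non-private rate in the central model. Under label DP this takes $\tilde\Theta(d/\varepsilon^2)$ users.

| Guarantee | $m\le d$ | $d\le m\le d^{3/2}$ | $m\ge d^{3/2}$ |
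|---|---|---|---|
| Label DP, central | $\frac{d^{3/2}}{n\varepsilon\sqrt m}$ | $\frac{d^{3/2}}{n\varepsilon\sqrt m}$ | $\frac{d^{3/2}}{n\varepsilon\sqrt m}$ |
| Latent DP, central | $\frac{d^{3/2}}{n\varepsilon m}$ | $\frac{\sqrt d}{n\varepsilon}$ | $\frac{d^{5/4}}{n\varepsilon\sqrt m}$ |
| Latent DP, local | $\frac{d}{\varepsilon\sqrt{nm}}$ | $\frac{\sqrt d}{\varepsilon\sqrt n}$ | $\frac{d^{5/4}}{\varepsilon\sqrt{nm}}$ |

*Table 1: The optimal term added to the non-private error $d/\sqrt{nm}$, up to logarithms and capped at 1. The last column assumes $n\ge\tilde\Omega(1/\varepsilon)$ centrally and $n\ge\tilde\Omega(d/\varepsilon^2)$ locally.*

## 2 Related Work

**User-level DP learning.** Levy et al. (2021) and Asi and Liu (2024) obtain privacy costs that decay as $1/\sqrt m$. Y. Zhang et al. (2026) prove the corresponding lower bound for regression by extending the score attack of Cai et al. (2023). Our filter follows FriendlyCore (Tsfadia et al., 2022) and Asi and Liu, as the filter of AUP-RLHF does. Barnes et al. (2020) derive locally private lower bounds from Fisher information.

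**Privacy in RLHF.** Chowdhury et al. (2024) analyze item-level label DP and introduce the de-biased RR loss. Zhang et al. (2025) treat the user level. Later work protects whole records (Cho and Sun, 2026) or observed choices (Jiang et al., 2026, who call this "preference privacy"). All of these guarantees concern realized data.

**Privacy of distributions.** Our definition is an instance of Pufferfish privacy (Kifer and Machanavajjhala, 2014) and of distribution privacy (Kawamoto and Murakami, 2019). Calibrating noise to a coupling is the idea of the Wasserstein mechanism (Song et al., 2017). We also use the classical fact that testing a mean needs a separation smaller than the estimation error by a factor of $d^{1/4}$ (Ingster and Suslina, 2003). We know of no earlier minimax rates for reward estimation under such a guarantee.

## 3 Preliminaries

### 3.1 RLHF

User $i\in[n]$ answers $m$ comparisons. Comparison $j$ has a public feature difference $x_{ij}\in\mathbb R^d$, and these vectors are the rows of $X_i\in\mathbb R^{m\times d}$. Given the features, all labels are independent, with
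$$\mathbb P[y_{ij}=1]=\sigma(x_{ij}^\top\theta_i),\qquad \sigma(t)=1/(1+e^{-t}).$$

**Assumption 1 (Boundedness).** $\|x_{ij}\|\le1$, and each $\theta_i$ lies in the unit ball $\Theta$.

**Assumption 2 (Coverage).** The features are i.i.d. and satisfy $\frac{c_1}dI\preceq\mathbb E[xx^\top]\preceq\frac{c_2}dI$ for constants $c_1,c_2>0$.

This is the scaling under which (1) is stated, with an added upper bound on the covariance. Coverage makes the parameter identifiable, so we impose no centering constraint.

Privacy must hold for all features and parameters that satisfy Assumption 1. As in Zhang et al. (2025), accuracy is measured when all users share one parameter $\theta^*$. The *error* of $\hat\theta$ is $\sup_{\theta^*\in\Theta}(\mathbb E\|\hat\theta-\theta^*\|^2)^{1/2}$, under both assumptions.

### 3.2 Differential Privacy

Two laws are *$(\varepsilon,\delta)$-close* if $P(O)\le e^\varepsilon P'(O)+\delta$ and $P'(O)\le e^\varepsilon P(O)+\delta$ for all events $O$. User-level *label DP* requires close output laws whenever the labels of one user change.

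**Definition 1 (Latent DP).** A mechanism is $(\varepsilon,\delta)$ latent DP if its output laws are $(\varepsilon,\delta)$-close for any two profiles $(\theta_1,\dots,\theta_n)$ that differ in one entry. The features are fixed, and probability is over the labels and the mechanism.

**Definition 2 (Local latent DP).** Users speak once each, in order. Each message is computed from the features, the earlier messages and the sender's labels. For every history, its laws under any $\theta_i,\theta_i'\in\Theta$ must be $(\varepsilon,\delta)$-close.

Label DP implies latent DP, by averaging over the labels.

We take $0<\varepsilon<1$ throughout, and $0<\delta<1/3$ in upper bounds. The letters $C,c$ denote constants depending only on $c_1,c_2$. For sufficiently large constants $C_0,C_1$, define
$$r=\min\{m,d\},\qquad q=r+m/\sqrt d,\qquad a=\max\{1,\ m/d,\ \max_i\|X_i\|_{\rm op}^2\},$$
$$\ell=C_0\log\frac{2nmd}{\varepsilon\delta},\qquad \tau=C_1\ell\,(am)^{1/4}.$$
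These quantities are public, and $a\le m$. We write $\mathcal N(\Delta)$ for a fresh draw from $N(0,\ell\Delta^2\varepsilon^{-2}I)$. By the Gaussian mechanism (Dwork and Roth, 2014), adding it to two vectors at distance at most $\Delta$ gives $(\varepsilon/2,\delta/2)$-close laws.

## 4 Optimality of Randomized Response

### 4.1 User-level Randomized Response

Let $\mu_i=\sum_j(\sigma(x_{ij}^\top\theta_i)-\frac12)x_{ij}$. Each of our algorithms forms a private estimate $\hat V$ of $\sum_i\mu_i$ and solves the convex problem
$$\hat\theta(\hat V)\in\arg\min_{\theta\in\Theta}\ \sum_{i,j}\log\cosh(x_{ij}^\top\theta/2)-\langle\hat V,\theta\rangle.\tag{2}$$

For RR, set $\eta=\varepsilon/(4\sqrt{a\log(1/\delta)})$. Flip each label independently with probability $(1-\eta)/2$ to obtain $\tilde y_{ij}$, and let $\hat V=\eta^{-1}\sum_{i,j}(\tilde y_{ij}-\frac12)x_{ij}$. With this choice, (2) minimizes the de-biased loss of Chowdhury et al. (2024).

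**Theorem 1.** *This protocol is $(\varepsilon,\delta)$ local latent DP and has error $\tilde O\big(d/(\varepsilon\sqrt{nr})\big)$.*

**Remark 1.** For $m\le d$ we have $a=\tilde O(1)$ with high probability. Up to logarithms, the item-level flip probability then already protects the user's whole preference.

### 4.2 Lower Bounds

**Theorem 2.** *Let $0\le\delta\le\varepsilon^2/m^2$. Every estimator has error $\tilde\Omega(\min\{1,\mathcal R\})$, where*

- *(a) $\mathcal R=\frac d{\sqrt{nm}}+\frac{d^{3/2}}{n\varepsilon\sqrt{rq}}$ under $(\varepsilon,\delta)$ latent DP;*
- *(b) $\mathcal R=\frac d{\varepsilon\sqrt{nq}}$ under $(\varepsilon,\delta)$ local latent DP;*
- *(c) $\mathcal R=\frac d{\sqrt{nm}}+\frac{d^{3/2}}{n\varepsilon\sqrt m}$ under $(\varepsilon,0)$ latent DP, and under $(\varepsilon,\delta)$ label DP.*

When $m\le d^{3/2}$ we have $q\le2r$, so RR is optimal among local protocols. Part (c) shows that any polynomial improvement on (1) requires $\delta>0$. Its label DP case is the known score-attack bound, which we include for comparison.

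The theorem follows from a statement about a single user.

**Lemma 1.** *Let a user have features $X\in\mathbb R^{m\times d}$ and labels $y$, and let $Z$ be a randomized function of $y$. Let $J$ be the trace of the Fisher information of $Z$ at a parameter $\theta$ with $\|\theta\|\le1/2$. Suppose $\delta\le\varepsilon^2/m^2$.*

- *(i) If $Z$ is $(\varepsilon,\delta)$ latent DP, then $J\le C\varepsilon^2\log^2(2d/\varepsilon)\,(r+\|X^\top X\|_F)$.*
- *(ii) If $Z$ is $(\varepsilon,0)$ latent DP or $(\varepsilon,\delta)$ label DP, then $J\le C\varepsilon^2\log^2(2/\varepsilon)\,(1+\|X^\top X\|_{\rm op})$.*

**Remark 2.** Without privacy, a user's information is governed by the trace of $X^\top X$. For large $m$, latent DP replaces the trace by the Frobenius norm, and label DP replaces it by the operator norm.

## 5 Main Method

A binary label jumps as $\theta_i$ varies, so we first smooth it. Define the *dithered label* $w_{ij}=(2y_{ij}-1)U_{ij}$, where the $U_{ij}$ are independent and uniform on $[0,1]$.

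**Lemma 2.** *There is a function $Q(t,\omega)$, 1-Lipschitz in $t$, such that $w_{ij}$ has the law of $Q(x_{ij}^\top\theta_i,\omega)$ for $\omega$ uniform on $[0,1]$. Moreover, $\mathbb E\,Q(t,\omega)=\sigma(t)-\frac12$, and $Q(0,\omega)$ is uniform on $[-1,1]$.*

For moderate $m$, this is all we need.

> **Algorithm 1 (Dither and perturb).** Output $\hat\theta(\hat V)$ for $\hat V=\sum_iX_i^\top w_i+\mathcal N(2a)$.

For larger $m$ we must also remove outlying users. AUP-RLHF compares the users' realized gradients. In our scaling, these are at distance about $\sqrt m$ even when the users agree. We compare their *expectations* $\mu_i$ instead, using an inner product between two independent folds. This resolves distances down to $\tau=\tilde O(\sqrt m/d^{1/4})$.

Removing a user would also remove her response noise, whose norm is about $\sqrt m$, and the gain would be lost. We therefore replace each unused user by simulated noise on her own features. We also keep the number of selected users fixed.

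> **Algorithm 2 (Test and impute).** Let $n_0=\lceil n/2\rceil$.
>
> 1. Assign each comparison independently and uniformly to one of three folds. Let $V_i^h=3\sum_{j\in\text{fold }h}w_{ij}x_{ij}$.
> 2. Define $N_i$ like $V_i^3$, with fresh uniform variables on $[-1,1]$ in place of the $w_{ij}$.
> 3. Call $i,i'\in[n]$ *neighbors* if $\langle V_i^1-V_{i'}^1,V_i^2-V_{i'}^2\rangle\le3\tau^2$. Let $f_i$ count the neighbors of $i$, including $i$.
> 4. Draw independent thresholds $\lambda_i$ uniformly from $[n/2,n)$. Let $K=\{i:f_i>\lambda_i\}$.
> 5. If $|K|<n_0$ or $|K|+\mathrm{Lap}(2\ell/\varepsilon)<3n/4$, output $0$.
> 6. Otherwise let $B$ be the $n_0$ smallest indices in $K$. Output $\hat\theta(\hat V)$ for
> $$\hat V=\frac n{n_0}\Big(\sum_{i\in B}V_i^3+\sum_{i\notin B}N_i+\mathcal N(28\ell\tau)\Big).$$

**Theorem 3.** *Algorithm 1 is $(\varepsilon,\delta)$ latent DP. So is Algorithm 2, provided $n\ge16\ell^2/\varepsilon$.*

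**Theorem 4.** *Use Algorithm 1 if $m\le d^{3/2}$, and Algorithm 2 if $m>d^{3/2}$ and $n\ge16\ell^2/\varepsilon$. The error is*
$$\tilde O\Big(\frac d{\sqrt{nm}}+\frac{d^{3/2}}{n\varepsilon\sqrt{rq}}\Big).$$

**Remark 3.** This matches Theorem 2(a). For large $m$, both central costs in Table 1 equal $\sqrt d/(n\varepsilon)$ times a radius. Under label DP the radius is $d/\sqrt m$, the error in *estimating* one user's parameter. Under latent DP it is $d^{3/4}/\sqrt m$, the distance at which a *test* separates two users.

The same ideas settle the remaining local regime.

**Theorem 5.** *If $m\ge d^{3/2}$ and $n\ge Cd\ell^3/\varepsilon^2$, the protocol in Appendix A is $(\varepsilon,\delta)$ local latent DP and has error $\tilde O\big(d^{5/4}/(\varepsilon\sqrt{nm})\big)$.*

## 6 Conclusion

We found the minimax cost, up to logarithms, of hiding an annotator's reward parameter in the central and local models. In high dimension, with many labels per user, most of the cost of label DP pays for hiding response noise. Hiding only the preference is polynomially cheaper, provided $\delta>0$.

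## 7 Limitations

Latent DP is weaker than label DP and relies on the BTL model. It does not cover an attacker who observes realized labels, and we claim no composition across releases that reuse labels. We keep the parameter radius constant, so typical reward gaps are $O(d^{-1/2})$. We do not determine the rates for a radius that grows with $d$, or for $n$ below the stated thresholds. Logarithmic factors are not optimized, and we report no experiments.

## Appendix A: The Local Protocol

The protocol shrinks a confidence ball, as in Biswas et al. (2020). Form $L=\lceil\log_2m\rceil+1$ disjoint groups of $n'=\lfloor n/L\rfloor$ users. Set $M_0=0$ and $\rho_t=\max\{\tau,2^{-t}m\}$. For $t=0,\dots,L-1$, each user $i$ in group $t$ performs Steps 1–2 of Algorithm 2 and sends
$$\mathcal N(8\rho_t)+\begin{cases}V_i^3-M_t&\text{if }\langle V_i^1-M_t,V_i^2-M_t\rangle\le3\rho_t^2,\\ N_i&\text{otherwise.}\end{cases}$$
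The server adds the average message to $M_t$ to obtain $M_{t+1}$. At the end it outputs $\hat\theta(nM_L)$.

## Appendix B: Omitted Proofs

### B.1 Common Tools

We say that an event holds *w.h.p.* if it fails with probability $O(e^{-\ell})$. For large $C_0$, any $O(n^2)$ such events hold together except with probability $\min\{\delta/2,1/(nm)\}$.

For independent centered vectors with $\|\zeta_j\|\le b_j$, the Hoeffding and Bernstein inequalities of Pinelis (1994) give, w.h.p.,
$$\Big\|\sum_j\zeta_j\Big\|\le C\sqrt{\ell\sum_jb_j^2}\quad\text{and}\quad\Big\|\sum_j\zeta_j\Big\|\le C\sqrt{\ell\sum_j\mathbb E\|\zeta_j\|^2}+C\ell\max_jb_j.\tag{3}$$

By the matrix Chernoff bound (Tropp, 2012), with probability at least $1-1/(4nm)$,
$$a\le C\big(m/d+\log(2nmd)\big).\tag{4}$$
If $nm\ge Cd\log(2nmd)$, the same bound gives $\sum_iX_i^\top X_i\succeq\frac{c_1nm}{2d}I$ with the same probability.

Since $\sigma'\ge1/6$ on $[-1,1]$, the objective in (2) is then $\frac{c_1nm}{12d}$-strongly convex on $\Theta$. Its gradient at $\theta^*$ is $\sum_i\mu_i-\hat V$. First-order optimality therefore gives
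$$\|\hat\theta(\hat V)-\theta^*\|\le\frac{Cd}{nm}\Big\|\hat V-\sum_i\mu_i\Big\|.\tag{5}$$

The distance $\|\hat\theta-\theta^*\|$ never exceeds 2, so in accuracy proofs we may discard events of probability $O(1/(nm))$. We may also assume $nm\ge Cd\log(2nmd)$, as the claimed bounds are otherwise trivial. Thus (4) and (5) are always available. Note that (4) implies $a=\tilde O(m/r)$.

### B.2 Proof of Theorem 1

We have $\mathbb P[\tilde y_{ij}=1]=\frac12+\eta(\sigma(x_{ij}^\top\theta_i)-\frac12)\in[\frac14,\frac34]$, and $\sigma$ is $\frac14$-Lipschitz. So replacing $\theta_i$ by $\theta_i'$ changes the log-probability of either value by at most $\varepsilon_j=\eta|x_{ij}^\top(\theta_i-\theta_i')|$. Moreover,
$$s:=\sum_j\varepsilon_j^2\le4\eta^2a=\frac{\varepsilon^2}{4\log(1/\delta)}.$$
Products of $(\varepsilon_j,0)$-close laws are $(s/2+\sqrt{2s\log(1/\delta)},\delta)$-close (Bun and Steinke, 2016). This proves privacy.

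Given the features, $\hat V$ is unbiased for $\sum_i\mu_i$ and has total variance at most $nm/\eta^2$. By (5), the error is $\tilde O(d\sqrt{m/r}/(\varepsilon\sqrt{nm}))$, as claimed. ∎

### B.3 Proof of Lemma 1

We use two elementary facts.

**Fact 1.** *If $P,P'$ are $(\varepsilon,\delta)$-close, $|f|\le M$ and $\mathbb E_Pf=0$, then $|\mathbb E_{P'}f|\le2\varepsilon\,\mathbb E_P|f|+2\delta M$.*

*Proof.* Integrating over level sets gives $\mathbb E_{P'}f_+\le e^\varepsilon\mathbb E_Pf_++\delta M$ and $\mathbb E_{P'}f_-\ge e^{-\varepsilon}\mathbb E_Pf_--\delta M$. Subtract, using $\mathbb E_Pf_\pm=\frac12\mathbb E_P|f|$. Then repeat with $-f$. ∎

**Fact 2.** *Let $G$ be analytic near the disc $|z|\le R$. Suppose $|G|\le M$ on the disc and $|G|\le\beta$ on $[-R,R]$. Then $|G'(0)|\le\frac{2k}R(\beta+2^{-k}M)$ for every integer $k\ge1$.*

*Proof.* By Cauchy's estimates, the degree-$k$ Taylor polynomial $p$ is within $2^{-k}M$ of $G$ on $[-R/2,R/2]$. Bernstein's inequality for polynomials gives $|p'(0)|\le\frac{2k}R\max_{[-R/2,R/2]}|p|$. ∎

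Let $P_\theta$ be the law of $y$, and write
$$p_j=\sigma(x_j^\top\theta),\qquad v_j=p_j(1-p_j),\qquad D=\mathrm{diag}(v),\qquad A=X^\top DX.$$
The score of $y$ is $S=X^\top(y-p)$, and the score of $Z$ is $T(Z)=\mathbb E_\theta[S\mid Z]$. Thus $J=\mathbb E\|T\|^2$, $\mathbb ET=0$ and $\|T\|\le m$. Also, $T$ lies in the row space of $X$.

**Part (i).** Put $\varphi=\|X^\top X\|_F$ and $R=1/(2\sqrt{r+\varphi})$. We have
$$\|A\|_F\le\varphi,\qquad\|X\|_{\rm op}^2\le\varphi,\qquad\sum_j\|x_j\|^4\le\varphi^2.$$

Let $\xi$ have independent uniform signs as its coordinates in an orthonormal basis of the row space. Then $\|\xi\|^2\le r$. For any fixed $b$, $\mathbb E\langle\xi,b\rangle^4\le3\|b\|^4$ and $\mathbb Ee^{\langle\xi,b\rangle}\le e^{\|b\|^2/2}$. By Markov's inequality, the set
$$\mathcal G=\Big\{\xi:\ \sum_j(x_j^\top\xi)^4\le72\varphi^2,\quad\|A\xi\|^2\le24\varphi^2\Big\}$$
has probability at least $11/12$. With $\bar T(y)=\mathbb E[T(Z)\mid y]$, define
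$$G(z)=\mathbb E_\xi\Big[\mathbf 1_{\mathcal G}(\xi)\sum_yP_{\theta+z\xi}(y)\,\langle\xi,\bar T(y)\rangle\Big].$$
For $|z|\le R$ we have $\|z\xi\|\le1/2$. Since $\sigma$ is analytic in the strip $|\mathrm{Im}\,t|<\pi$, the function $G$ is analytic near this disc.

*Step 1: the derivative.* Differentiating, and then conditioning on $Z$, gives
$$G'(0)=\mathbb E[\mathbf 1_{\mathcal G}\langle\xi,S\rangle\langle\xi,T\rangle]=\mathbb E[\mathbf 1_{\mathcal G}\langle\xi,T\rangle^2].$$
For fixed $T$ we have $\mathbb E_\xi\langle\xi,T\rangle^2=\|T\|^2$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $\sqrt{3/12}\,\|T\|^2$. Hence $G'(0)\ge J/2$.

*Step 2: real arguments.* For $z\in[-R,R]$, the point $\theta+z\xi$ lies in $\Theta$. Apply Fact 1 to $f=\langle\xi,T\rangle$ and average over $\xi$:
$$|G(z)|\le2\varepsilon\sqrt J+2\delta m\sqrt r.$$

*Step 3: complex arguments.* Fix $|z|\le R$ and put $\alpha=zX\xi$. By Taylor's theorem,
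$$\sigma(x_j^\top\theta+\alpha_j)-p_j=v_j(\alpha_j+s_j),\qquad|s_j|\le C|\alpha_j|^2.$$
Let primes denote the same quantities for an independent copy $\xi'$, and let $L_\xi=P_{\theta+z\xi}/P_\theta$. Summing over each label gives
$$\mathbb E_\theta\big[L_\xi\overline{L_{\xi'}}\big]=\prod_j(1+\gamma_j),\qquad\gamma_j=v_j(\alpha_j+s_j)\overline{(\alpha_j'+s_j')}.$$
Use Cauchy–Schwarz in $y$, the bound $|\langle\xi,\xi'\rangle|\le r$, and $|1+\gamma|\le e^{\mathrm{Re}\,\gamma+|\gamma|^2/2}$. We obtain
$$|G(z)|^2\le J\,\mathbb E_\theta\big\|\mathbb E_\xi[\mathbf 1_{\mathcal G}\,\xi L_\xi]\big\|^2\le Jr\,\mathbb E\Big[\mathbf 1_{\xi,\xi'\in\mathcal G}\exp\Big(\mathrm{Re}\sum_j\gamma_j+\tfrac12\sum_j|\gamma_j|^2\Big)\Big].$$

On $\mathcal G$ we have $\sum_j|\alpha_j|^4\le72R^4\varphi^2\le C$, and so $\|s\|\le C$. For $\xi,\xi'\in\mathcal G$ it follows that $\sum_j|\gamma_j|^2\le C$, and that
$$\mathrm{Re}\sum_j\gamma_j\le\langle\xi',b_1\rangle+\langle\xi,b_2\rangle+C,$$
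where
$$b_1=|z|^2A\xi+\mathrm{Re}(\bar zX^\top Ds),\qquad b_2=\mathrm{Re}(zX^\top D\overline{s'}).$$
The vector $b_1$ depends only on $\xi$, and $b_2$ only on $\xi'$. On $\mathcal G$, each has norm at most $CR^2\varphi+CR\sqrt\varphi\le C$. By Cauchy–Schwarz and the moment generating function bound,
$$\mathbb E\big[\mathbf 1_{\xi,\xi'\in\mathcal G}\,e^{\langle\xi',b_1\rangle+\langle\xi,b_2\rangle}\big]\le\Big(\mathbb E\big[\mathbf 1_{\xi\in\mathcal G}\,e^{2\langle\xi',b_1\rangle}\big]\,\mathbb E\big[\mathbf 1_{\xi'\in\mathcal G}\,e^{2\langle\xi,b_2\rangle}\big]\Big)^{1/2}\le C.$$
Therefore $|G(z)|\le C\sqrt{rJ}$ on the disc.

*Step 4: combining the bounds.* Fact 2 with $k=\lceil\log_2(2d/\varepsilon)\rceil$ gives
$$J\le Ck\sqrt{r+\varphi}\,\big(\varepsilon\sqrt J+\delta m\sqrt r\big).$$
Since $\delta m\le\varepsilon^2$, solving for $J$ yields $J\le Ck^2\varepsilon^2(r+\varphi)$.

**Part (ii), pure latent DP.** Let $\psi_\theta(o)=\sum_yP_\theta(y)\psi(o\mid y)$ be the density of $Z$ with respect to a dominating measure. By continuity in $\theta'$, almost every output $o$ satisfies $e^{-\varepsilon}\le\psi_{\theta'}(o)/\psi_\theta(o)\le e^\varepsilon$ for all $\theta'\in\Theta$ simultaneously.

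Fix such an $o$ and a unit vector $u$. Set
$$G(z)=\frac{\psi_{\theta+zu}(o)}{\psi_\theta(o)}-1,\qquad R=\frac1{2\sqrt{1+\|X\|_{\rm op}^2}}.$$
Then $G'(0)=\langle u,T(o)\rangle$, and $|G|\le2\varepsilon$ on $[-R,R]$.

For complex $|z|\le R$, put $\theta'=\theta+(\mathrm{Re}\,z)u$, $p_j'=\sigma(x_j^\top\theta')$ and $\beta_j=(\mathrm{Im}\,z)\,x_j^\top u$. Since $\sum_j\beta_j^2\le1/4$,
$$\frac{|P_{\theta+zu}(y)|^2}{P_{\theta'}(y)^2}=\prod_j|1-p_j'+p_j'e^{\mathrm i\beta_j}|^{-2}\le\prod_j(1-\beta_j^2/4)^{-1}\le\frac{16}{15}.$$
Hence $|G|\le4$ on the disc. Fact 2 with $k=\lceil\log_2(2/\varepsilon)\rceil$ gives $|\langle u,T(o)\rangle|\le Ck\varepsilon/R$ for every $u$, which proves the claim.

**Part (ii), label DP.** For each $y$, the law of $Z$ given $y$ is $(\varepsilon,\delta)$-close to the marginal law of $Z$. Apply Fact 1 to $\langle S(y),T(\cdot)\rangle$ and average over $y$. This gives $J=\mathbb E\langle S,T\rangle\le2\varepsilon\sqrt{\|A\|_{\rm op}J}+2\delta m^2$, and the claim follows. ∎

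### B.4 Proof of Theorem 2

Let $h=1/(2\sqrt d)$. Draw the coordinates of $\theta^*$ independently with density $h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$. Then $\|\theta^*\|\le1/2$, and the prior has Fisher matrix $4\pi^2dI$. Condition on features satisfying (4), an event of probability at least $3/4$.

Let $\bar F$ be the Fisher matrix of the output, averaged over the prior. By the van Trees inequality (Gill and Levit, 1995), the Bayes squared error is at least $\mathrm{tr}\,(\bar F+4\pi^2dI)^{-1}$. If $P$ is an orthogonal projection of rank $d'\ge d/2$, Cauchy–Schwarz bounds this below by
$$\frac{d'^2}{\mathrm{tr}(P\bar F)+4\pi^2dd'}\ \ge\ c\min\Big\{1,\frac{d^2}{\mathrm{tr}(P\bar F)}\Big\}.\tag{6}$$
Data processing gives $\mathrm{tr}\,\bar F\le nm$, which yields the term $d/\sqrt{nm}$.

Let $J^*$ be the applicable bound of Lemma 1, maximized over users. We have $\|X_i^\top X_i\|_F\le\sqrt{ma}=\tilde O(q)$. So $J^*=\tilde O(\varepsilon^2q)$ in cases (a) and (b), and $J^*=\tilde O(\varepsilon^2m/r)$ in case (c).

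*Local model.* Apply Lemma 1 to each message, conditionally on the history. The chain rule for Fisher information gives $\mathrm{tr}\,\bar F\le nJ^*$. Then (6) proves (b).

*Central model.* Let $S_i$ be the score of user $i$'s labels. The output $Z$ has score $\sum_iT_i$, where $T_i=\mathbb E[S_i\mid Z]$. Treating the other users' labels as internal randomness, Lemma 1 gives $\mathbb E\|T_i\|^2\le J^*$.

Let $\Pi_i$ project onto the row space of $X_i$. Since $\mathrm{tr}\sum_i\Pi_i\le nr$, at least $d/2$ eigenvalues of $\sum_i\Pi_i$ are at most $2nr/d$. Let $P$ project onto the corresponding eigenvectors. For a unit vector $u$ in its range,
$$\Big\langle u,\sum_iT_i\Big\rangle^2=\Big(\sum_i\langle\Pi_iu,T_i\rangle\Big)^2\le\frac{2nr}d\sum_i\|T_i\|^2.$$
Maximizing over $u$ and taking expectations gives $\mathrm{tr}(P\bar F)\le2n^2rJ^*/d$. Then (6) proves (a) and (c). ∎

### B.5 Proof of Lemma 2

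Let $p=\sigma(t)$. A dithered label has density $1-p$ on $[-1,0]$ and $p$ on $[0,1]$. Its mean is therefore $p-\frac12$, and it is uniform when $t=0$. Its quantile function is
$$Q(t,\omega)=\begin{cases}\omega(1+e^t)-1&\text{if }\omega\le1-p,\\ 1-(1-\omega)(1+e^{-t})&\text{if }\omega>1-p.\end{cases}$$
This is continuous in $t$. Its derivative in $t$ is $\omega e^t\in[0,p]$ on the first branch and $(1-\omega)e^{-t}\in[0,1-p]$ on the second. ∎

### B.6 Proof of Theorem 3

Write $t_{ij}=x_{ij}^\top\theta_i$, so that $\sum_jt_{ij}^2\le a$. Represent $w_{ij}=Q(t_{ij},\omega_{ij})$ with independent uniform $\omega_{ij}$.

**Algorithm 1.** Fix all the $\omega_{ij}$. Replacing $\theta_i$ by $\theta_i'$ moves $X_i^\top w_i$ by at most $\sqrt a\,\|X_i(\theta_i-\theta_i')\|\le2a$. The Gaussian mechanism gives close laws conditionally on $\omega$, and hence unconditionally.

**Algorithm 2.** In the analysis, we build $N_i$ from $Q(0,\omega_{ij})$, using the *same* $\omega_{ij}$ as $V_i^3$. This does not change the output law. Indeed, given the folds, the choice between $V_i^3$ and $N_i$ is independent of the variables in fold 3, and only one of the two is used.

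**Lemma 3.** *Fix the features, the profile, users $i\ne i'$ and a vector $M$. Each of the following holds w.h.p.*

- *(i) $\|V_i^3-N_i-\mu_i\|\le\tau$.*
- *(ii) $\big|\langle W^1,W^2\rangle-\|g\|^2\big|\le\frac12\|g\|^2+\tau^2$, where $(W^h,g)$ is either $(V_i^h-V_{i'}^h,\ \mu_i-\mu_{i'})$ or $(V_i^h-M,\ \mu_i-M)$.*

*Proof.* Let $b=\ell(am)^{1/4}$, so that $b\ge\sqrt{\ell a}$ and $\tau=C_1b$.

By Lemma 2, $V_i^3-N_i$ has mean $\mu_i$ and is a sum of independent terms of norm at most $3|t_{ij}|$. So (3) gives (i).

For (ii), write $W^h=g+e_h+\nu_h$, where $g+e_h$ is the conditional mean given the folds. The vector $e_h$ is a sum of independent centered terms of norm at most $|t_{ij}|$ or $|t_{i'j}|$. Hence $\|e_h\|\le Cb$ w.h.p.

Given the folds, $\nu_1$ and $\nu_2$ are independent and centered. By (3), $\|\nu_1\|\le C\sqrt{\ell m}$ w.h.p. For any fixed $v$, the bound $\sum_j\langle v,x_{ij}\rangle^2\le a\|v\|^2$ likewise gives $|\langle v,\nu_h\rangle|\le C\sqrt{\ell a}\,\|v\|$ w.h.p. Conditioning on $\nu_1$, we obtain
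$$|\langle\nu_1,\nu_2\rangle|\le C\ell\sqrt{am}\le Cb^2.$$
Every other term in the expansion of $\langle W^1,W^2\rangle-\|g\|^2$ is at most $Cb(\|g\|+b)$ in absolute value. The total is at most $\frac12\|g\|^2+C'b^2$. Taking $C_1$ large proves (ii). ∎

By (ii), for any $\rho\ge\tau$,
$$\|g\|\le\rho\ \Longrightarrow\ \langle W^1,W^2\rangle\le3\rho^2\ \Longrightarrow\ \|g\|\le3\rho.\tag{7}$$

Now run the algorithm on two profiles that differ at user $i_*$, sharing the folds, the $\omega_{ij}$ and the $\lambda_i$. Primes denote the second run. For $i\ne i_*$ we have $|f_i-f_i'|\le1$. Given these counts, each such $i$ lies in $K\triangle K'$ independently, with probability at most $2/n$. So $|K\triangle K'|\le\ell$ w.h.p.

Condition on shared randomness for which this bound holds, and for which Lemma 3 holds for all users and pairs in both runs. This excludes probability at most $\delta/2$. It remains to show that the conditional output laws are $(\varepsilon,\delta/2)$-close.

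*Case 1: $\min\{|K|,|K'|\}<n_0$.* Both sizes are then at most $n_0+\ell\le5n/8$. Each run outputs $0$ except with probability $e^{-n\varepsilon/(16\ell)}\le\delta/2$.

*Case 2: both sizes are at least $n_0$.* The noisy counts are $(\varepsilon/2,0)$-close, so it suffices to bound the distance between the two sums in Step 6.

Pass from $K$ to $K\cup K'$ to $K'$, one element at a time. Each step swaps at most one of the $n_0$ smallest indices. Hence $I=(B\cap B')\setminus\{i_*\}$ satisfies
$$|B\setminus I|=|B'\setminus I|\le\ell+1\le2\ell.$$
In particular, $I$ contains some user $i_0$, and $\mu_{i_0}=\mu_{i_0}'$.

Put $Y_i=V_i^3-N_i$. The sum in Step 6 equals $\sum_{i=1}^nN_i+\sum_{i\in B}Y_i$. All the $N_i$, and the $Y_i$ with $i\in I$, agree in the two runs.

Any two users in $K$ each have more than $n/2$ neighbors, so they share one. By (7) and Lemma 3(i), $\|Y_i-\mu_{i_0}\|\le7\tau$ for all $i\in B$. Likewise $\|Y_i'-\mu_{i_0}\|\le7\tau$ for all $i\in B'$. Pairing $B\setminus I$ with $B'\setminus I$ shows that the sums differ by at most $28\ell\tau$.

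The noisy sums are therefore $(\varepsilon/2,\delta/2)$-close. Composing with the noisy count finishes the proof. ∎

### B.7 Proof of Theorem 4

For Algorithm 1, given the features, $\mathbb E\|\hat V-\sum_i\mu_i\|^2\le nm+4d\ell a^2/\varepsilon^2$. By (4) and (5), the error is $\tilde O(d/\sqrt{nm}+d^{3/2}/(n\varepsilon r))$. This is the stated bound, because $q\le2r$ when $m\le d^{3/2}$.

For Algorithm 2, let $\bar\mu=\mathbb E\mu_i$, where the expectation is over the features. The summands of $\mu_i$ have norm at most $|x_{ij}^\top\theta^*|\le1$ and total second moment at most $c_2m/d$. By (3), w.h.p.,
$$\|\mu_i-\bar\mu\|\le C\big(\sqrt{\ell m/d}+\ell\big)\le\tau/2.\tag{8}$$
By (7), all users are then neighbors. Thus $K=[n]$, Step 5 passes w.h.p., and $B=[n_0]$.

On this event, the non-Gaussian part of $\hat V-\sum_i\mu_i$ equals
$$\frac n{n_0}\Big(\sum_{i\le n_0}V_i^3+\sum_{i>n_0}N_i\Big)-\sum_i\mu_i.$$
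Unconditionally, this is a sum of $nm$ independent vectors of norm $O(1)$, with total mean $n\bar\mu-n\bar\mu=0$. Its second moment is therefore $O(nm)$.

By (4), $\tau^2=\tilde O(m/\sqrt d)$, so the Gaussian part has second moment $\tilde O(m\sqrt d/\varepsilon^2)$. Now (5) gives error $\tilde O(d/\sqrt{nm}+d^{5/4}/(n\varepsilon\sqrt m))$. This is the stated bound, because $rq\le2m\sqrt d$ in this regime. ∎

### B.8 Proof of Theorem 5

*Privacy.* Fix a history, and hence $M_t$. Couple the runs under $\theta_i$ and $\theta_i'$ as in B.6, so that $N_i$ is the same in both. If the user's test passes, then (7) and Lemma 3(i) give, w.h.p.,
$$\|V_i^3-M_t-N_i\|\le\tau+3\rho_t\le4\rho_t.$$
So in either branch and under either parameter, the message before noise lies within $4\rho_t$ of $N_i$. The two messages are thus within $8\rho_t$ of each other, except with probability $\delta/2$. The Gaussian mechanism gives privacy.

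*Accuracy.* We show by induction that $\|M_t-\bar\mu\|\le\rho_t/2$. This holds at $t=0$, because $\|\bar\mu\|\le m/2$.

Suppose it holds at $t$. By (8) and (7), every user in group $t$ passes her test. Then $M_{t+1}$ is the group average of $V_i^3+\mathcal N(8\rho_t)$. By (3), Gaussian concentration and $\sqrt m\le\tau\sqrt d$, w.h.p.,
$$\|M_{t+1}-\bar\mu\|\le C\sqrt{\frac{\ell m}{n'}}+\frac{C\ell\rho_t\sqrt d}{\varepsilon\sqrt{n'}}\le\frac{C'\ell\rho_t\sqrt d}{\varepsilon\sqrt{n'}}.$$
Since $n\ge Cd\ell^3/\varepsilon^2$ with $C$ large, the right side is at most $\rho_t/4\le\rho_{t+1}/2$. This completes the induction.

In the last round $\rho_{L-1}=\tau$, so $\|M_L-\bar\mu\|=\tilde O(\tau\sqrt d/(\varepsilon\sqrt n))$. Also, (3) gives $\|\sum_i\mu_i-n\bar\mu\|\le C\sqrt{\ell nm}$ w.h.p. Substituting both bounds into (5), with $\tau=\tilde O(\sqrt m/d^{1/4})$, gives error $\tilde O(d^{5/4}/(\varepsilon\sqrt{nm}))$. ∎
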